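# Order-Optimal Regularization by Recycling Ritz Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace recycling is known to regularize a linear ill-posed problem $Tx=y$ when the recycle space is fixed in advance. In a restarted method, however, the space is computed from the noisy data and changes at every restart. We analyze this situation, in Hilbert space and exact arithmetic, for residual minimizing iterations that start with an empty recycle space and retain Ritz vectors of $T^*T$. For every choice of restart times and retained Ritz vectors, the discrepancy principle gives a regularization method that is order optimal under all Hölder source conditions, with constants independent of these choices. This extends Nemirovskii's theorem on conjugate gradients to arbitrary Ritz restarting. If $T$ is compact and the $\ell$ dominant Ritz vectors are always retained, we bound the number of iterations in terms of the $(\ell+1)$st singular value, without a gap assumption. For polynomially decaying singular values and small noise, no prescribed $\ell$-dimensional space lets augmented steepest descent beat this bound by more than a constant factor in the worst case.

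We also treat a nonempty initial space that is independent of the noise. If it is kept fixed, the optimal order is preserved if and only if its own elements have the corresponding smoothness. If it is updated by dominant Ritz vectors, the iteration is still a regularization method, provided the discrepancy factor exceeds two.

## 1. Introduction

A recycling method supplements an iterative solver with a small subspace $\mathcal U$ holding information gathered earlier [18]. Ramlau, Soodhalter and Hutterer [16] brought such methods into regularization theory. For a *fixed* finite-dimensional $\mathcal U$, they showed that augmenting a regularization method again gives a regularization method, and they derived augmented steepest descent and Landweber iterations.

Their work leaves three questions. Does recycling preserve optimal convergence rates? How many iterations can it save? What happens when $\mathcal U$ is computed from the noisy data? Their Gaussian blur experiment shows that noise in the recycled vectors matters. In a restarted method the issue is more serious, because the number of updates of $\mathcal U$ can grow without bound as the noise level decreases.

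We study these questions for the equation
$$Tx=y,\tag{1.1}$$
where $T:\mathcal X\to\mathcal Y$ is a nonzero bounded operator between real Hilbert spaces, $y\in\mathcal R(T)$, and only $y^\delta=y+n$ with $\|n\|\le\delta$ is available.

Data-dependent search spaces are well understood when nothing is discarded. Nemirovskii [13] proved that conjugate gradients on the normal equations (CGNE), stopped by the discrepancy principle, is order optimal; see also [6, 8]. Recent extensions cover statistical noise [10] and rational Krylov spaces [11]. Steepest descent, which discards everything, is also classical [7]. The methods in between, which restart with selected Ritz or harmonic Ritz vectors, were developed for well-posed problems [3, 12, 15]. For ill-posed problems, prescribed spaces are used in [2, 14]. Chung, de Sturler and Jiang [4] analyze a single compression within a hybrid method and leave repeated compression for future work. We know of no regularization theorem for repeated Ritz restarting.

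Nemirovskii's proof divides the residual polynomial by the factor belonging to its smallest zero and then uses orthogonality. Once the corresponding Ritz vector has been discarded, that orthogonality is lost. This is what happens when one recycles *dominant* vectors, a natural choice for ill-posed problems. Our key step, Theorem 4.1, shows that the residual is nevertheless bounded by that of the gradient flow, whichever Ritz vectors are discarded.

For an empty initial space, this gives order optimality for every selection of Ritz vectors (Theorem 4.4) and iteration bounds for the dominant selection (Theorem 5.1). A prescribed space can do worse. It destroys the optimal rate unless it is smooth (Theorem 6.2). For polynomially decaying singular values and small noise, it also cannot give steepest descent a better worst-case cost, up to a constant (Proposition 6.4).

Section 2 fixes notation, and Section 3 describes the iteration. Sections 4 and 5 treat its accuracy and its cost. Section 6 concerns prescribed spaces that stay fixed, and Section 7 proves convergence when a prescribed space is updated.

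## 2. Regularization and smoothness

Replacing $\mathcal X$ by $\mathcal N(T)^\perp$, we assume that $T$ is injective. In particular, all recycle spaces are taken in $\mathcal N(T)^\perp$. Let $x^\dagger$ solve (1.1) and put $A=T^*T$. We write $E_s$ and $F_s$ for the spectral projectors of $A$ and $TT^*$ belonging to $[0,s]$. The measure $\mu$ is defined by $\mu[0,s]=\|F_sy^\delta\|^2$. For compact $T$, the singular values are $\sigma_1\ge\sigma_2\ge\dots$.

Smoothness is measured by
$$[x]_\nu=\sup_{s>0}s^{-\nu}\|E_sx\|,\qquad \mathcal X_\nu=\{x:[x]_\nu<\infty\},\qquad\nu\ge0 .$$
These spaces decrease with $\nu$, and $\|x\|=[x]_0\le\|A\|^\nu[x]_\nu$. The Hölder source condition $x^\dagger=A^\nu w$, $\|w\|\le\rho$, implies $[x^\dagger]_\nu\le\rho$. We abbreviate
$$\beta=\frac1{2\nu+1},\qquad \Lambda=(\rho/\delta)^{2\beta}.$$

Given $\tau>1$, the *discrepancy principle* stops at the first index $k_*$ with $\|y^\delta-Tx_{k_*}\|\le\tau\delta$. The iteration is a *regularization method* if, for every $x^\dagger$, the error tends to zero as $\delta\to0$, uniformly over $\|n\|\le\delta$. It is *order optimal* if the error is $O(\rho^\beta\delta^{1-\beta})$ for $[x^\dagger]_\nu\le\rho$.

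We call a polynomial *admissible* if it has the form $p(\lambda)=\prod_i(1-\lambda/z_i)$ with all $z_i>0$. The empty product is allowed, and its smallest zero is taken to be $\infty$. With $t=-p'(0)=\sum_i1/z_i$, we have $\min z_i\ge1/t$ and
$$\max\{0,1-t\lambda\}\le p(\lambda)\le e^{-t\lambda}\qquad\text{for }0\le\lambda\le\min z_i.\tag{2.1}$$
The following splitting is standard; compare [6, Chapter 7].

**Lemma 2.1.** *Let $t>0$ and $x=q(A)T^*y^\delta$, where $p=1-\lambda q$ is admissible and $-p'(0)\le t$. Put $\Xi(t)=\|\min\{1,tTT^*\}^{1/2}n\|\le\|n\|$. Then*
$$\|x-x^\dagger\|\le\|E_{1/t}x^\dagger\|+2\sqrt t\,\Xi(t)+\sqrt t\,\|(I-F_{1/t})(y^\delta-Tx)\|.$$

*Proof.* Let $e=x^\dagger-x=p(A)x^\dagger-q(A)T^*n$. On $[0,1/t]$ we have $0\le p\le1$ and $0\le q\le t$. Hence $\|E_{1/t}e\|\le\|E_{1/t}x^\dagger\|+\sqrt t\,\Xi(t)$. For the remaining part, use $\|(I-E_{1/t})e\|\le\sqrt t\,\|(I-F_{1/t})Te\|$ and $Te=(y^\delta-Tx)-n$. ∎

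## 3. Iterative methods with Ritz recycling

### 3.1. The iteration

The *Ritz values and vectors* of a finite-dimensional space $\mathcal S\subset\mathcal X$ are the eigenvalues and eigenvectors of the orthogonal compression of $A$ to $\mathcal S$.

> **Algorithm 1: Ritz recycling.**
> Given a finite-dimensional $\mathcal U_0\subset\mathcal X$, let $x_0$ minimize $\|y^\delta-Tx\|$ over $\mathcal U_0$. For $k=0,1,\dots$:
> 1. Set $r_k=y^\delta-Tx_k$ and $g_k=T^*r_k$. Terminate if $g_k=0$.
> 2. Set $\mathcal S_k=\mathcal U_k+\operatorname{span}\{g_k\}$, and let $x_{k+1}$ minimize $\|y^\delta-Tx\|$ over $x_k+\mathcal S_k$.
> 3. Let $\mathcal U_{k+1}$ be the span of any selection of Ritz vectors of $\mathcal S_k$.

Line 2 is the augmented steepest descent step of [16], with a space that now varies. If the images of the basis vectors are stored, each step costs one application of $T$ and one of $T^*$. The minimization gives $g_k\perp\mathcal U_k$ and $g_{k+1}\perp\mathcal S_k$. We write $R_k=\|r_k\|^2$.

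A *rule* is any way of making the selections in line 3. It may depend on $y^\delta$, on $\delta$ and on the whole history. Step $k$ is a *restart* if $\mathcal U_{k+1}\ne\mathcal S_k$. The restarts divide the steps into *cycles*, each completed cycle ending with a restart.

In the rest of this section and in Sections 4 and 5 we take $\mathcal U_0=\{0\}$. Retaining nothing then gives steepest descent, and retaining everything gives CGNE. Restarted CGNE and its thick-restart variants are further special cases.

### 3.2. Residual polynomials

The first lemma is a form of the known fact that Ritz restarting preserves Krylov structure [5, 12, 19].

**Lemma 3.1.** *We have $x_k=q_k(A)T^*y^\delta$, where $p_k=1-\lambda q_k$ is admissible of degree $k$. It factors into admissible polynomials as $p_k=D_k\pi_k$, with the following properties.*

*(a) The zeros of $D_k$ are the Ritz values discarded so far.*

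*(b) With $d=\dim\mathcal U_k$, we have $\mathcal U_k=\{(D_kf)(A)T^*y^\delta:\deg f<d\}$.*

*(c) $\pi_k$ is the orthogonal polynomial of degree $d$ for $d\omega_k=\lambda D_k^2\,d\mu$.*

*If $g_k\ne0$, then $p_{k+1}=D_k\pi_k^+$, where $\pi_k^+$ is the next orthogonal polynomial for $\omega_k$. Its zeros are the Ritz values of $\mathcal S_k$.*

*Proof.* Start with $D_0=\pi_0=1$, and assume (a)–(c) at step $k$. The map $f\mapsto(D_kf)(A)T^*y^\delta$ is an isometry from $L^2(\omega_k)$ into $\mathcal X$. It turns multiplication by $\lambda$ into $A$ and sends $\pi_k$ to $g_k$. If $g_k\neq0$, it identifies the polynomials of degree at most $d$ with the $(d+1)$-dimensional space $\mathcal S_k$.

The Ritz values $\theta$ of $\mathcal S_k$ are therefore the zeros of $\pi_k^+$. They are simple and positive, and the Ritz vectors correspond to $\pi_k^+/(1-\lambda/\theta)$. Normalize $\pi_k^+(0)=1$. The polynomial $(\pi_k-\pi_k^+)/\lambda$ represents a correction in $\mathcal S_k$ after which the gradient is orthogonal to $\mathcal S_k$. This proves $p_{k+1}=D_k\pi_k^+$.

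Factor $\pi_k^+=\psi\pi_{k+1}$, where the admissible polynomial $\psi$ carries the discarded zeros, and set $D_{k+1}=D_k\psi$. The retained Ritz vectors span the polynomials $\psi f$ with $\deg f<\deg\pi_{k+1}$. For these $f$,
$$\int\pi_{k+1}f\,d\omega_{k+1}=\int\pi_k^+\psi f\,d\omega_k=0.\qquad∎$$

We attach to $x_k$ the *time* $t_k=-p_k'(0)$. It is the sum of the reciprocals of the current and the discarded Ritz values, so it is computable.

Fix $k$ with $g_k\ne0$, and drop the index on $D,\pi,\pi^+,\omega$. The zeros of $\pi$ and $\pi^+$ interlace [20, Section 3.3]:
$$0<\theta_1^+<\theta_1<\theta_2^+<\dots<\theta_d<\theta_{d+1}^+<\theta_{d+1}:=\infty.\tag{3.1}$$
Hence $\Delta_k=t_{k+1}-t_k>0$. Define $\phi$, $v_k$ and $G_k$ by
$$\pi-\pi^+=\Delta_k\lambda\phi,\qquad v_k=D\phi,\qquad G_k=\int\lambda v_k^2\,d\mu=\int\phi^2\,d\omega .$$
Then $\deg\phi=d$, $\phi(0)=1$ and $G_k>0$.

**Lemma 3.2.** *(a) The polynomial $v_k$ is admissible and has no zero below the smallest zero of $p_k$. Moreover, $-v_k'(0)\ge t_k-1/\theta_1$.*

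*(b) We have $\int v_k^2\,d\mu\ge R_k$ and $R_k-R_{k+1}=\Delta_kG_k$.*

*(c) We have $\sum_j\|g_j\|^{-2}\le1/G_k$, where $j$ runs over the steps $j\le k$ of the current cycle.*

*Proof.* For $1\le i\le d$, the polynomial $\pi-\pi^+$ has sign $(-1)^{i-1}$ at $\theta_i$ and sign $(-1)^i$ at $\theta_{i+1}^+$. So the $i$th zero of $\phi$ lies in $(\theta_i,\theta_{i+1})$, which gives (a).

Since $\phi-\pi$ is $\lambda$ times a polynomial of degree less than $d$, we have $\int(v_k-p_k)p_k\,d\mu=0$. This proves the inequality in (b).

Next, $\lambda\phi$ is $\omega$-orthogonal to all polynomials of degree less than $d$. Applying this to $(f-f(0)\phi)/\lambda$ yields
$$\int\phi f\,d\omega=G_kf(0)\qquad\text{for }\deg f\le d.\tag{3.2}$$
Thus $R_k-R_{k+1}=\Delta_k\int\phi(\pi+\pi^+)\,d\omega=\Delta_kG_k$.

Within the current cycle $D_j=D$, and the $\pi_j$ are orthogonal in $L^2(\omega)$ with norms $\|g_j\|$. By (3.2) and Bessel's inequality, $\sum_jG_k^2\|g_j\|^{-2}\le G_k$. ∎

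## 4. Ritz recycling as a regularization method

### 4.1. Comparison with the gradient flow

Following an idea of Hucker and Reiß [10] for CGNE, we join the iterates by line segments. For $t=t_k+h$ with $0<h\le\Delta_k$, set
$$x(t)=x_k+\frac h{\Delta_k}(x_{k+1}-x_k).$$
The residual polynomial of $x(t)$ is
$$p^{(t)}=D\hat\pi,\qquad \hat\pi=(1-h/\Delta_k)\,\pi+(h/\Delta_k)\,\pi^+,$$
and its derivative at zero is $-t$. Checking signs at the points (3.1) shows that $\hat\pi$ has zeros
$$\zeta_i\in[\theta_i^+,\theta_i),\qquad i=1,\dots,d+1.\tag{4.1}$$
Hence $p^{(t)}$ is admissible. Let $\vartheta(t)$ be its smallest zero, and put $x(0)=0$ and $\vartheta(0)=\infty$.

If the algorithm terminates with $g_K=0$, we keep $x(t)$, $p^{(t)}$ and $\vartheta(t)$ constant for $t\ge t_K$. Otherwise $t_k\ge k/\|T\|^2\to\infty$. In both cases $x(t)$ is defined for all $t\ge0$.

**Theorem 4.1.** *Let $\mathcal U_0=\{0\}$. For every rule, every $y^\delta\in\mathcal Y$ and every $t\ge0$,*
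$$R(t):=\|y^\delta-Tx(t)\|^2\le\int_{[0,\vartheta(t))}e^{-t\lambda}\,d\mu(\lambda).\tag{4.2}$$

The right-hand side is at most the squared residual, at time $t/2$, of the flow $\dot x=T^*(y^\delta-Tx)$ started at zero.

*Proof.* Equality holds at $t=0$. After termination, $R(t)=\mu\{0\}$ and the claim is clear. So assume (4.2) at $t_k$, and let $t=t_k+h$ as above. Write $\vartheta=\vartheta(t)$.

*Case 1: $\vartheta=\zeta_1$.* Here Nemirovskii's argument [13] applies, in the interpolated form of [10]. The polynomial $w=\hat\pi/(1-\lambda/\vartheta)$ has degree $d$, and its leading coefficient has the same sign as that of $\pi$. Therefore
$$\int\hat\pi w\,d\omega=(1-h/\Delta_k)\int\pi w\,d\omega\ge0 .$$
It follows that
$$R(t)=\int D^2\hat\pi w\,d\mu-\frac1\vartheta\int\hat\pi w\,d\omega\le\int(Dw)^2\Big(1-\frac\lambda\vartheta\Big)d\mu .$$
The last integrand is nonpositive for $\lambda\ge\vartheta$. On $[0,\vartheta)$ it equals $p^{(t)}Dw$, which is at most $e^{-t\lambda}$ by (2.1).

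*Case 2: $\vartheta<\zeta_1$.* Now $\vartheta$ is a discarded Ritz value. Since $\zeta_1<\theta_1$, it is also the smallest zero of $p_k$.

We need two bounds. First, $\zeta_{i+1}>\theta_i$ by (3.1) and (4.1), so
$$h=\sum_{i=1}^{d+1}\frac1{\zeta_i}-\sum_{i=1}^d\frac1{\theta_i}\le\frac1{\zeta_1}<\frac1\vartheta .$$
Second, $t_k\ge1/\vartheta+1/\theta_1\ge2/\theta_1$. Lemma 3.2(a) then gives $-v_k'(0)\ge t_k/2$, and hence $v_k^2\le e^{-t_k\lambda}$ on $[0,\vartheta)$.

With Lemma 3.2(b) we obtain
$$G_k\ge\vartheta\int v_k^2\,d\mu-\int_{[0,\vartheta)}(\vartheta-\lambda)v_k^2\,d\mu\ge\vartheta R_k-\int_{[0,\vartheta)}(\vartheta-\lambda)e^{-t_k\lambda}\,d\mu .$$
Convexity of the squared residual and Lemma 3.2(b) give $R(t)\le R_k-hG_k$. Thus
$$R(t)\le(1-h\vartheta)R_k+h\int_{[0,\vartheta)}(\vartheta-\lambda)e^{-t_k\lambda}\,d\mu .$$
Because $1-h\vartheta>0$, we may insert the induction hypothesis for $R_k$. The result is
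$$R(t)\le\int_{[0,\vartheta)}(1-h\lambda)e^{-t_k\lambda}\,d\mu\le\int_{[0,\vartheta)}e^{-t\lambda}\,d\mu.\qquad∎$$

### 4.2. Error estimates

The comparison gives an error bound of the kind familiar from linear filter methods, valid along the entire path.

**Proposition 4.2.** *Let $\mathcal U_0=\{0\}$. For every rule, every perturbation $n$ and every $t>0$,*
$$\|x(t)-x^\dagger\|\le4\|e^{-tA/4}x^\dagger\|+4\sqrt t\,\big\|\min\{1,tTT^*\}^{1/2}n\big\|.$$

*Proof.* By (4.2) and the lower bound in (2.1),
$$\|(I-F_{1/t})(y^\delta-Tx(t))\|^2\le\int\big(e^{-t\lambda}-(1-t\lambda)_+^2\big)d\mu\le\int2t\lambda e^{-t\lambda}\,d\mu .$$
So the last term in Lemma 2.1 is at most $\sqrt2\,\|tAe^{-tA/2}x^\dagger\|+\sqrt{2t}\,\Xi(t)$. Now use $ze^{-z/2}\le(4/e)e^{-z/4}$ and $\|E_{1/t}x^\dagger\|\le e^{1/4}\|e^{-tA/4}x^\dagger\|$. The resulting constants, $e^{1/4}+4\sqrt2/e$ and $2+\sqrt2$, are below $4$. ∎

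**Corollary 4.3.** *Let $\mathcal U_0=\{0\}$, $\dim\mathcal Y<\infty$, $\sigma_j\le cj^{-a}$ with $a>1/2$, and $x^\dagger=A^\nu w$ with $\nu>0$ and $\|w\|\le\rho$. Let $n$ be random with mean zero and covariance $\varepsilon^2I$. For every measurable rule, the choice $t=(\rho/\varepsilon)^{4a/(4a\nu+2a+1)}$ gives*
$$\mathbb E\|x(t)-x^\dagger\|^2\le C(a,c,\nu)\,\rho^2(\varepsilon/\rho)^{8a\nu/(4a\nu+2a+1)}.$$

*Proof.* In Proposition 4.2 use $\|e^{-tA/4}x^\dagger\|\le C\rho t^{-\nu}$ and $\mathbb E\,\Xi(t)^2=\varepsilon^2\sum_j\min\{1,t\sigma_j^2\}\le C\varepsilon^2t^{1/(2a)}$. ∎

This is the minimax rate for Gaussian noise that was obtained for unrestarted CGNE in [10]. We return to deterministic noise for the main result, which concerns the iterates themselves.

**Theorem 4.4.** *Let $\mathcal U_0=\{0\}$ and $\tau>1$. For every rule, the discrepancy principle stops Algorithm 1 after finitely many steps, and the following hold.*

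*(a) For every $x^\dagger$, the error $\|x_{k_*}-x^\dagger\|$ tends to zero as $\delta\to0$, uniformly over all rules and all $\|n\|\le\delta$.*

*(b) If $[x^\dagger]_\nu\le\rho$ for some $\nu>0$, then*
$$t_{k_*}\le C\Lambda,\qquad\|x_{k_*}-x^\dagger\|\le C\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}},$$
*where $C$ depends only on $\nu$ and $\tau$.*

*Proof.* By (4.2), $\limsup_{t\to\infty}R(t)\le\mu\{0\}\le\delta^2$. So $k_*$ is finite.

For $k<k_*$ and every $s>0$ we claim that
$$G_k\ge s\,(R_k-\mu[0,s]).$$
If $s\ge\vartheta(t_k)$, the right-hand side is nonpositive by (4.2). Otherwise $v_k^2\le1$ on $[0,s]$, and the claim follows from $G_k\ge s\int_{\lambda>s}v_k^2\,d\mu$ and Lemma 3.2(b).

Put $\kappa=(1-1/\tau)/2$. For $k<k_*$ we have $\delta\le(1-2\kappa)\sqrt{R_k}$. Also $\mu[0,s]^{1/2}\le\delta+\sqrt s\,\|E_sx^\dagger\|$. Hence
$$G_k\ge\kappa sR_k\qquad\text{whenever }s\|E_sx^\dagger\|^2\le\kappa^2R_k.\tag{4.3}$$

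The $R_k$ decrease and exceed $\delta^2$ for $k<k_*$. For $\gamma\ge0$, therefore,
$$\sum_{k<k_*}\frac{R_k-R_{k+1}}{R_k^{1+\gamma}}\le\int_0^{R_0}\frac{dR}{\max\{R,\delta^2\}^{1+\gamma}}.\tag{4.4}$$
The integral is at most $(1+1/\gamma)\delta^{-2\gamma}$ for $\gamma>0$, and it is $O(|\log\delta|)$ for $\gamma=0$.

Finally, Lemma 3.2(b) gives $t_{k_*}=\sum_{k<k_*}(R_k-R_{k+1})/G_k$, and Lemma 2.1 gives
$$\|x_{k_*}-x^\dagger\|\le\|E_{1/t}x^\dagger\|+(\tau+2)\delta\sqrt t\qquad\text{for all positive }t\ge t_{k_*}.\tag{4.5}$$

For (b), take $s=(\kappa^2R_k/\rho^2)^\beta$ in (4.3). This yields
$$1/G_k\le C\rho^{2\beta}R_k^{-1-\beta}\qquad(k<k_*).\tag{4.6}$$
By (4.4), $t_{k_*}\le C\Lambda$. Now apply (4.5) with $t=C\Lambda$.

For (a), fix $\epsilon>0$ and choose $s_0>0$ with $\|E_{s_0}x^\dagger\|\le\epsilon$. Take $s=\min\{s_0,\kappa^2R_k/\epsilon^2\}$ in (4.3). Then (4.4) gives
$$t_{k_*}\le2\kappa^{-3}\epsilon^2\delta^{-2}+O(|\log\delta|),$$
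uniformly in the rule and the noise. For small $\delta$ we may use $t=3\kappa^{-3}\epsilon^2\delta^{-2}$ in (4.5), and then $1/t\le s_0$. The error is at most $C(\tau)\epsilon$. ∎

## 5. Which Ritz vectors to recycle

Every rule attains the optimal order of accuracy, so the selection can be made for speed. The time $t_{k_*}$ is at most $C\Lambda$, and each discarded Ritz value $\theta$ contributes $1/\theta$ to it. This suggests discarding the small ones.

We call a rule *$\ell$-dominant* if it always retains the Ritz vectors of the $\min\{\ell,\dim\mathcal S_k\}$ largest Ritz values. It may retain others as well.

**Theorem 5.1.** *Let $T$ be compact with $\sigma_{\ell+1}>0$. Under the assumptions of Theorem 4.4(b), every $\ell$-dominant rule satisfies*
$$k_*\le\ell+C\sigma_{\ell+1}^2\Lambda.\tag{5.1}$$
*Put $b_\ell=\sum_{i\le\ell}\log(\sigma_i/\sigma_{\ell+1})$. If the run consists of $N$ cycles, then*
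$$k_*\le b_\ell+C\sigma_{\ell+1}\sqrt{N\Lambda}.\tag{5.2}$$
*In particular, if every completed cycle has at least $m$ steps, then*
$$k_*\le2b_\ell+C\Big(\sigma_{\ell+1}\sqrt\Lambda+\frac{\sigma_{\ell+1}^2\Lambda}m\Big).\tag{5.3}$$
*The constants depend only on $\nu$ and $\tau$.*

*Proof.* Assume $k=k_*\ge1$. By the min-max principle, the $i$th largest Ritz value of any space is at most $\sigma_i^2$. So every discarded value is at most $\sigma_{\ell+1}^2$. By Lemma 3.1, the zeros $z_1\ge\dots\ge z_k$ of $p_k$ satisfy
$$z_i\le\max\{\sigma_i^2,\sigma_{\ell+1}^2\}.$$
Hence $t_k\ge(k-\ell)/\sigma_{\ell+1}^2$, and (5.1) follows from Theorem 4.4(b).

Define $\alpha_j$ by $x_{j+1}-x_j\in\alpha_jg_j+\mathcal U_j$. Then
$$R_j-R_{j+1}=(g_j,x_{j+1}-x_j)=\alpha_j\|g_j\|^2.$$
Step $j$ multiplies the leading coefficient of the residual polynomial by $-\alpha_j$. Therefore $\prod_{j<k}\alpha_j=\prod_iz_i^{-1}$. The arithmetic-geometric mean inequality gives
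$$\sum_{j<k}\sqrt{\alpha_j}\ge\frac{k\,e^{-b_\ell/k}}{\sigma_{\ell+1}}\ge\frac{k-b_\ell}{\sigma_{\ell+1}}.\tag{5.4}$$

Let $J$ be the set of steps $j<k$ of one cycle. For each $R>0$, the indices in $J$ with $R_j>R$ form an initial segment. Lemma 3.2(c) and (4.6), applied at its last index, give
$$\sum_{j\in J,\ R_j>R}\|g_j\|^{-2}\le C\rho^{2\beta}\max\{R,\delta^2\}^{-1-\beta}.$$
Multiplying by $R^{\beta/2}$ and integrating over $R>0$, we find
$$\sum_{j\in J}R_j^{1+\beta/2}\|g_j\|^{-2}\le C\rho^{2\beta}\delta^{-\beta}.$$
We sum over the $N$ cycles and use the Cauchy–Schwarz inequality and (4.4):
$$\Big(\sum_{j<k}\sqrt{\alpha_j}\Big)^2\le\sum_{j<k}\frac{R_j^{1+\beta/2}}{\|g_j\|^2}\ \sum_{j<k}\frac{R_j-R_{j+1}}{R_j^{1+\beta/2}}\le CN\Lambda .$$
Together with (5.4) this proves (5.2). For (5.3), insert $N\le1+k/m$ and absorb the term containing $\sqrt k$ by Young's inequality. ∎

*Remark 5.2.* Apart from the additive term $\ell$, (5.1) is the usual bound for Landweber iteration after exact deflation of $\ell$ singular vectors. Here no singular vector is known beforehand, and the Ritz vectors need not have converged.

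For $\sigma_j\asymp j^{-a}$ we have $b_\ell=O(\ell)$. Without restarts, $N=1$ and every $\ell$ is allowed in (5.2). Optimizing over $\ell$ recovers the known CGNE bound $O(\Lambda^{1/(2a+2)})$ [6, Chapter 7].

## 6. Prescribed recycle spaces

We now fix a finite-dimensional $\mathcal U\subset\mathcal X$ and use the projected formulation of [16]. Let $Q$ and $\Pi$ be the orthogonal projectors onto $T\mathcal U$ and $\mathcal U^\perp$, and set
$$P=(T|_{\mathcal U})^{-1}QT,\qquad B=(I-Q)T.$$
Then $B=B\Pi$, and $B$ is injective on $\mathcal U^\perp$.

The *augmented method* applies Algorithm 1 on $\mathcal U^\perp$, with empty initial space, to $Bz=(I-Q)y^\delta$. From the iterate $z_k$ it forms
$$x_k=z_k+(T|_{\mathcal U})^{-1}Q(y^\delta-Tz_k).$$
The residuals of $x_k$ and $z_k$ coincide, and we stop by the discrepancy principle. The rule that retains nothing gives the augmented steepest descent method of [16]. The errors satisfy
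$$x^\dagger-x_k=(I-P)(\Pi x^\dagger-z_k)-(T|_{\mathcal U})^{-1}Qn,\qquad\Pi(x^\dagger-x_k)=\Pi x^\dagger-z_k.\tag{6.1}$$
By Theorem 4.4(a), the augmented method is a regularization method for every rule.

### 6.1. Convergence rates

Rates depend on the smoothness of $\Pi x^\dagger$ relative to $\tilde A=B^*B|_{\mathcal U^\perp}$. We denote the corresponding projectors and norms by $\tilde E_s$ and $[\cdot]^\sim_\nu$. An element $x$ is *band-limited* if $E_sx=0$ for some $s>0$. Such elements satisfy every Hölder source condition.

**Lemma 6.1.** *Let $\nu\ge0$.*

*(a) If $\mathcal U\subset\mathcal X_\nu$, then $[\Pi x]^\sim_\nu\le C[x]_\nu$ for all $x\in\mathcal X_\nu$.*

*(b) If $[\Pi x]_\nu^\sim<\infty$ for all band-limited $x$, then $\mathcal U\subset\mathcal X_\nu$.*

*Proof.* Constants may depend on $T$, $\mathcal U$ and $\nu$. From $QT=TP$ we get
$$\tilde A\Pi=A(I-P).\tag{6.2}$$
Choose $s_0>0$ with $\|E_{s_0}u\|\le\|u\|/2$ on $\mathcal U$, and put $\mathcal V=(I-E_{s_0})\mathcal U$. Then $\mathcal X$ is the direct sum of $\mathcal V$ and $\mathcal U^\perp$. Let $K$ be the projector onto $\mathcal U^\perp$ along $\mathcal V$. For $s>0$ write $s_j=2^js$. It suffices to estimate spectral tails for $s\le s_0$.

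(a) The claim is trivial for $\nu=0$. By induction in steps smaller than one, we may assume it for some $\nu'$ with $\nu'\le\nu<\nu'+1$. Let $z=\Pi x$. Since $\mathcal U\subset\mathcal X_\nu$ is finite-dimensional, $[z]_\nu\le C[x]_\nu$. Decompose
$$z=Kz=KE_sz+\sum_{j\ge0,\ s_j<\|A\|}z_j,\qquad z_j=K(E_{s_{j+1}}-E_{s_j})z.$$
The element $z_j$ has no spectral component in $[0,\min\{s_j,s_0\}]$, and $\min\{s_j,s_0\}\ge cs_j$. Hence $z_j=Aw_j$ with
$$[w_j]_{\nu'}\le Cs_j^{-1-\nu'}\|z_j\|\le Cs_j^{\nu-1-\nu'}[x]_\nu.$$
As $Aw_j\perp\mathcal U$, we have $Pw_j=0$. So $z_j=\tilde A\Pi w_j$ by (6.2), and the induction hypothesis gives
$$\|\tilde E_sz_j\|\le s^{1+\nu'}[\Pi w_j]^\sim_{\nu'}\le Cs^\nu2^{-j(1+\nu'-\nu)}[x]_\nu.$$
Summing over $j$ and adding $\|KE_sz\|\le Cs^\nu[x]_\nu$ proves (a).

(b) We show for $0\le\gamma\le\nu$ that
$$\mathcal U\subset\mathcal X_\gamma\quad\text{and}\quad[z]_\gamma\le C[z]^\sim_\gamma\ \text{ on }\mathcal U^\perp.$$
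Both statements hold for $\gamma=0$. Assume them for $\gamma'$, where $\gamma'\le\gamma<\gamma'+1$. For $z\in\mathcal U^\perp$, (6.2) gives the finite sum
$$z=\tilde E_sz+\sum_{j\ge0}A(I-P)w_j,\qquad w_j=\tilde A^{-1}(\tilde E_{s_{j+1}}-\tilde E_{s_j})z.$$
By the induction hypothesis,
$$[(I-P)w_j]_{\gamma'}\le C[w_j]^\sim_{\gamma'}\le Cs_j^{\gamma-1-\gamma'}[z]^\sim_\gamma.$$
The same geometric summation yields $\|E_sz\|\le Cs^\gamma[z]_\gamma^\sim$.

Finally, let $u\in\mathcal U$. Then $v=u-Ku\in\mathcal V$ is band-limited, and $u=v-\Pi v$. The assumption and the inequality just proved give $u\in\mathcal X_\gamma$. ∎

**Theorem 6.2.** *Fix $\mathcal U$, $\nu>0$, $\tau>1$ and any rule. For the augmented method the following are equivalent.*

*(a) $\mathcal U\subset\mathcal X_\nu$.*

*(b) There is a constant $C$ such that $\|x_{k_*}-x^\dagger\|\le C\rho^\beta\delta^{1-\beta}$ whenever $[x^\dagger]_\nu\le\rho$ and $\|n\|\le\delta\le\rho$.*

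*(c) For every band-limited $x^\dagger$, we have $\sup_{\|n\|\le\delta}\|x_{k_*}-x^\dagger\|=O(\delta^{1-\beta})$ as $\delta\to0$.*

*Proof.* Lemma 6.1(a), Theorem 4.4(b) and (6.1) show that (a) implies (b). Clearly (b) implies (c).

Assume (c). Let $x^\dagger$ be band-limited, put $z^\dagger=\Pi x^\dagger$, and suppose that $\epsilon=\|\tilde E_sz^\dagger\|>0$. Choose
$$n=-B\tilde E_sz^\dagger,\qquad\delta=\sqrt s\,\epsilon\ge\|n\|.$$
The projected data are $B(I-\tilde E_s)z^\dagger$, so $\tilde E_sz_k=0$ for all $k$. By (6.1) the error is at least $\epsilon$. For small $s$, (c) therefore gives $\epsilon\le C(\sqrt s\,\epsilon)^{1-\beta}$, that is, $\epsilon\le Cs^\nu$. Lemma 6.1(b) now yields (a). ∎

**Example 6.3.** Let $T$ be Gaussian blur on $L^2(\mathbb R)$, and let $\mathcal U$ be spanned by the indicator function $u$ of a bounded interval. For small $s$, $E_s$ restricts the Fourier transform to $|\xi|\ge c\sqrt{\log(1/s)}$. So $\|E_su\|$ decays only logarithmically.

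Thus every Hölder rate fails for some band-limited solution, although the unaugmented iteration attains all of these rates. A related loss of accuracy is known for partial splines [17].

### 6.2. Iteration counts

Algorithm 1 can realize (5.1) with $\dim\mathcal U_k\le\ell$ at every step. We compare it with augmented steepest descent for a prescribed space of the same size.

**Proposition 6.4.** *Let $T$ be compact of infinite rank, with $\sigma_{2j}\ge c_0\sigma_j$ for all $j$ and some $c_0>0$. Fix $\ell$, $\nu>0$, $\rho>0$ and $\tau>1$. For all sufficiently small $\delta$ and every $\mathcal U$ with $\dim\mathcal U\le\ell$, there are $x^\dagger=A^\nu w$ with $\|w\|\le\rho$ and noise $\|n\|\le\delta$ for which augmented steepest descent needs*
$$k_*\ge c\,\sigma_{\ell+1}^2\Lambda$$
*steps. Here $c>0$ depends only on $c_0$, $\nu$ and $\tau$.*

*Proof.* Let $M$ be the largest integer with $\rho\sigma_{2M}^{2\nu+1}\ge4\tau\delta$. Then $\sigma_M^2\le c_0^{-4}\sigma_{2M+2}^2\le C/\Lambda$. For small $\delta$ we have $M>\ell$ and $4\tau\sigma_M\le\sigma_{\ell+1}$. The singular values of $B$ do not exceed those of $T$, and $L:=\|B\|^2\ge\sigma_{\ell+1}^2$.

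In the span of the first $2M$ left singular vectors of $T$, choose $y$ of norm $4\tau\delta$ that is orthogonal to $T\mathcal U$ and to the first $M$ left singular vectors of $B$. Then $y=TA^\nu w$ with $\|w\|\le\rho$, and $0<\|B^*y\|\le\sigma_M\|y\|$. Let $n$ be the first left singular vector of $B$, scaled so that $\|B^*n\|=\|B^*y\|$. Then $\|n\|\le\delta$.

The gradients satisfy $g_{k+1}=g_k-\alpha_k\tilde Ag_k\perp g_k$. The spectral measure of $g_k/\|g_k\|$ for $\tilde A$ has mean $1/\alpha_k$ and standard deviation
$$\gamma_k=\frac{\|g_{k+1}\|}{\alpha_k\|g_k\|}.$$
For $k=0$, half of its mass lies at $L$ and half in $[0,L/2]$. So $\gamma_0\ge L/4$.

As observed by Akaike [1], $\gamma_k$ is nondecreasing. This follows from the Cauchy–Schwarz inequality and
$$\|g_{k+1}\|^2=-\alpha_k(\tilde Ag_{k+1},g_k)=\frac{\alpha_k}{\alpha_{k+1}}(g_{k+2},g_k).$$
Since $\gamma_k^2\le L/\alpha_k$, every step length is at most $16/L$.

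The spectral measure of $y$ for $BB^*$ is supported in $[0,\sigma_M^2]$. For $k\le L/(32\sigma_M^2)$ it follows that
$$\|r_k\|\ge(1-16k\sigma_M^2/L)\|y\|\ge2\tau\delta.$$
Hence $k_*>L/(32\sigma_M^2)\ge c\,\sigma_{\ell+1}^2\Lambda$. ∎

## 7. Updating a prescribed recycle space

A space inherited from another problem is often updated during the new solve, as in GCRO-DR [15]. This corresponds to Algorithm 1 with $\mathcal U_0\ne\{0\}$, for which Lemma 3.1 is unavailable. For dominant Ritz vectors we replace it by a trace estimate. It shows that the couplings between the recycle spaces and the new gradients are square summable.

**Theorem 7.1.** *Let $\mathcal U_0\subset\mathcal X$ be any fixed space of dimension $\ell\ge1$, and let $\tau>2$. Suppose that each restart of Algorithm 1 retains exactly $\ell$ orthonormal Ritz vectors, belonging to the $\ell$ largest Ritz values. Then the discrepancy principle gives a regularization method, uniformly over all choices of restart times.*

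*Proof.* Let $\delta\le1$ and $e_k=x^\dagger-x_k$. Constants depend only on $T$, $\mathcal U_0$, $x^\dagger$ and $\tau$. We write $\Pi_{\mathcal W}$ for the orthogonal projector onto $\mathcal W$.

If $g_j=0$, then $R_j=(r_j,n)$ and so $\|r_j\|\le\delta$. Thus the algorithm does not terminate before $k_*$. Cut the run at a finite index $K\le k_*$, and regard its last step as a restart.

*Step 1: the trace estimate.* Let the $i$th cycle consist of the steps $a\le j<b$. Its gradients are orthogonal to each other and to $\mathcal U_a$. Let $P_i$ be the $A$-orthogonal projector onto $\mathcal U_a$, and let $\chi_i$ be its norm on the span of these gradients. By the min-max principle, the smallest Ritz value of $\mathcal U_a$ is at least that of $\mathcal U_0$, which we call $\theta_0>0$.

Take a unit vector $h$ in this span and put $f=\Pi_{\mathcal U_a}Ah$. Then $\|P_ih\|\le\|f\|/\theta_0$. If $f\neq0$, extend $u=f/\|f\|$ to an orthonormal basis of $\mathcal U_a$. Replace $u$ by $(u+\epsilon h)/\sqrt{1+\epsilon^2}$, where $\epsilon=\|f\|/\|A\|\le1$. This raises the trace of the compression of $A$ by at least
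$$\frac{2\epsilon\|f\|-\epsilon^2\|A\|}{1+\epsilon^2}\ge\frac{\|f\|^2}{2\|A\|}.$$
The space $\mathcal U_b$ maximizes this trace among the $\ell$-dimensional subspaces of $\mathcal S_{b-1}$. The trace never exceeds $\ell\|A\|$, so
$$\sum_i\chi_i^2\le2\ell\|A\|^2/\theta_0^2.\tag{7.1}$$

*Step 2: approximate monotonicity.* For $a\le j\le k\le b$ we have $(r_j,r_k)=R_k$. Also $P_i(x_k-x_a)=0$, because $r_a-r_k\perp T\mathcal U_a$. Consequently
$$x_k-x_a=(I-P_i)\sum_{a\le j<k}\frac{R_j-R_k}{\|g_j\|^2}\,g_j.$$
Define
$$c_j=\frac{R_j-R_b}{\|g_j\|^2},\qquad\varepsilon_j=c_jR_j\ge c_j^2\|g_j\|^2,\qquad\xi_k=e_a-(I-P_i)\sum_{a\le j<k}c_jg_j.$$
Then $\xi_k=e_k$ at both ends of each cycle. Inside a cycle, the inequality $R_k-R_b\le(R_k/R_j)(R_j-R_b)$ gives
$$\|\xi_k-e_k\|^2\le C\sum_{a\le j<k}(R_k/R_j)^2\varepsilon_j.\tag{7.2}$$
For $a\le k\le j<b$ we have
$$(g_j,\xi_k)=(g_j,e_a)=R_j-(r_j,n)\ge(1-1/\tau)R_j.\tag{7.3}$$

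Consider a segment $k\le j<k'$ of the cycle, and put $h=\sum c_jg_j$ and $S=\sum\varepsilon_j$ over this segment. With $\kappa'=1-2/\tau>0$, (7.3) implies $\|\xi_k-h\|^2\le\|\xi_k\|^2-\kappa'S$. Moreover, $\xi_{k'}=\xi_k-h+P_ih$ and $\|P_ih\|\le\chi_i\sqrt S$. By the Cauchy–Schwarz inequality,
$$\|\xi_{k'}\|^2\le(1+2\chi_i^2/\kappa')\big(\|\xi_k\|^2-\kappa'S/2\big).$$
Iterating over cycles and using (7.1), we obtain
$$\|\xi_{k'}\|^2+\sum_{k\le j<k'}\varepsilon_j\le C\|\xi_k\|^2\qquad(0\le k\le k'\le K).\tag{7.4}$$

Thus $\xi_k$, $e_k$ and $\sum_j\varepsilon_j$ are uniformly bounded. By (7.3), $\|g_j\|\ge cR_j$, and so
$$R_j-R_{j+1}\ge\|g_j\|^2/\|T\|^2\ge cR_j^2.\tag{7.5}$$
The constants do not depend on $K$. Hence $k_*$ is finite, and we now take $K=k_*$.

*Step 3: one of the $\xi_k$ is small.* We test against an error with small residual, as in the Landweber analysis of [9]. Let $\eta_m=2^{-4^m}$. Fix $M\ge1$ and suppose $\tau\delta\le\eta_{2M}$. For $M\le m\le2M$, let $k_m\le k_*$ be the first index with $\|r_{k_m}\|\le\eta_m$. By (7.4), some $m\in[M,2M)$ satisfies
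$$\sum_{k_m\le j<k_{m+1}}\varepsilon_j\le C/M.$$
Put $\eta=\eta_m$, $k=k_{m+1}$ and $e=e_k$. Then $\|Te\|\le2\eta^4$. By (7.2),
$$\|\xi_k-e\|^2\le C(\eta^{12}+1/M)=o(1).$$
Here and below, $o(1)$ refers to $M\to\infty$, uniformly in the noise and the restarts.

The space $\mathcal W=\mathcal U_0+\operatorname{span}\{x^\dagger\}$ is fixed and finite-dimensional. Since $e$ is bounded and $\mathcal R(T^*)$ is dense, $\|\Pi_{\mathcal W}e\|=o(1)$. By (7.5), $k_m\le C\eta^{-4}$. Also $R_j/\|g_j\|^2\le C\eta^{-2}$ for $j<k_m$. From $\mathcal U_{j+1}\subset\mathcal U_j\oplus\operatorname{span}\{g_j\}$ we conclude, for every $a\le k_m$, that
$$\|\Pi_{\mathcal U_a}e\|^2\le\|\Pi_{\mathcal U_0}e\|^2+\sum_{j<k_m}\frac{(r_j,Te)^2}{\|g_j\|^2}\le o(1)+C\eta^2.\tag{7.6}$$

Let $i(j)$ be the cycle containing step $j$, and write
$$\xi_k=e_0-\sum_{j<k}c_jg_j+\sum_{j<k_m}c_jP_{i(j)}g_j+\sum_{k_m\le j<k}c_jP_{i(j)}g_j.$$
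We take the inner product of each of the four terms with $e$.

- The first gives $o(1)$, because $e_0$ is bounded and lies in $\mathcal W$.
- The second gives, in modulus, at most $2\eta^4\sum_{j<k}\varepsilon_j/\|r_j\|\le C(\eta^3+1/M)$.
- Grouped by cycles, the third is a sum of vectors from spaces $\mathcal U_a$ with $a<k_m$. Their norms have a bounded sum, by (7.1), (7.4) and the Cauchy–Schwarz inequality. It gives $o(1)$ by (7.6).
- Grouped in the same way, the fourth has norm at most $CM^{-1/2}$.

Hence $(\xi_k,e)=o(1)$, and
$$\|\xi_k\|^2\le2(\xi_k,e)+\|\xi_k-e\|^2=o(1).$$
By (7.4), $\|e_{k_*}\|=\|\xi_{k_*}\|\le C\|\xi_k\|$. As $\delta\to0$ we may let $M\to\infty$, which completes the proof. ∎

## 8. Conclusions

Starting from an empty recycle space, one may compute Ritz vectors from the noisy data and discard any of them at any time without losing the optimal order of accuracy. For compact operators, retaining the dominant ones also gives the iteration bound associated with exact deflation, up to an additive term independent of the noise level. A fixed prescribed space preserves a Hölder rate exactly when it has the corresponding smoothness itself.

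The results concern one equation in exact arithmetic. They do not cover compressions that retain other vectors, such as the current iterate in [4], or long sequences of problems in which the inherited space depends on earlier noise. For an updated prescribed space we have proved convergence for $\tau>2$, but no rate.

## References

1. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.
2. J. Baglama and L. Reichel, *Decomposition methods for large linear discrete ill-posed problems*, J. Comput. Appl. Math., 198 (2007), pp. 332–343.
3. J. Baglama, L. Reichel, and D. Richmond, *An augmented LSQR method*, Numer. Algorithms, 64 (2013), pp. 263–293.
4. J. Chung, E. de Sturler, and J. Jiang, *Hybrid projection methods with recycling for inverse problems*, arXiv:2007.00207, 2020.
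5. M. Eiermann, O. G. Ernst, and O. Schneider, *Analysis of acceleration strategies for restarted minimal residual methods*, J. Comput. Appl. Math., 123 (2000), pp. 261–292.
6. H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.
7. S. F. Gilyazov and N. L. Gol'dman, *Regularization of Ill-Posed Problems by Iteration Methods*, Kluwer, Dordrecht, 2000.
8. M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.
9. M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), pp. 21–37.
10. L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001, 2024.
11. S. Kindermann, *Regularization of linear inverse problems by rational Krylov methods*, arXiv:2601.10389, 2026.
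12. R. B. Morgan, *GMRES with deflated restarting*, SIAM J. Sci. Comput., 24 (2002), pp. 20–37.
13. A. S. Nemirovskii, *Regularizing properties of the conjugate gradient method for ill-posed problems*, USSR Comput. Math. Math. Phys., 26, no. 2 (1986), pp. 7–16.
14. A. Neubauer, *Augmented GMRES-type versus CGNE methods for the solution of linear ill-posed problems*, Electron. Trans. Numer. Anal., 51 (2019), pp. 412–431.
15. M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput., 28 (2006), pp. 1651–1674.
16. R. Ramlau, K. M. Soodhalter, and V. Hutterer, *Subspace recycling-based regularization methods*, arXiv:2011.05473, 2020.
17. J. Rice, *Convergence rates for partially splined models*, Statist. Probab. Lett., 4 (1986), pp. 203–208.
18. K. M. Soodhalter, E. de Sturler, and M. E. Kilmer, *A survey of subspace recycling iterative methods*, GAMM-Mitt., 43 (2020); arXiv:2001.10347.
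19. D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.
20. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.
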